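\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cE{{\mathcal E}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\bB{{\mathbf B}}
\def\bR{{\mathbf R}}
\def\bT{{\mathbf T}}
\def\bn{{\mathbf n}}
\def\Sh{{\rm Sh}}
\def\Sol{{\rm Sol}}

\title{Tree relations with repeated labels in thermodynamic semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marcolli and Thorngren showed that, in a commutative thermodynamic semiring with identity, a relation between two binary trees with distinct leaf labels is either trivial or forces the Shannon entropy. We show that no effective criterion replaces this dichotomy once labels may be repeated. Among continuous, concave, symmetric, nonnegative binary entropies of fixed normalization, deciding whether finitely many relations in two labels characterize the Shannon entropy is $\Pi^0_2$-complete. We also prove an analog of Higman's embedding theorem. Let $0<\epsilon<1/2$ be rational, and let $S$ be such an entropy which is not proportional to $p$ on $[0,\epsilon]$. Then $S$ agrees on $[\epsilon,1-\epsilon]$ with the unique solution of finitely many relations in two labels if and only if it is computable there. Neither restriction at the endpoints can be dropped.
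\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In their Witt construction in characteristic one, Connes and Consani \cite{Co}, \cite{CC} found that an associative deformation of idempotent addition is governed by the Shannon entropy. Marcolli and Thorngren \cite{MT} attached a deformed addition $\oplus_S$ to an arbitrary binary entropy $S$. The resulting thermodynamic semirings are usually not associative, so an iterated sum depends on a binary tree, which can be read as a guessing strategy. This dependence has since been used to encode syntactic structures \cite{MB}.

\smallskip

One would like to describe an entropy by the relations $\bT_1=\bT_2$ that its tree operations satisfy. Proposition 10.11 of \cite{MT} settles the case where each label occurs once in each tree. For a commutative $S$ with identity, the relation either follows from commutativity or forces $S$ to be the Shannon entropy. Huang and Lehtonen proved the corresponding dichotomy for every commutative operation with identity (\cite{HL}, Theorem 4.3.1). Thus one sees at a glance whether such a relation characterizes the Shannon entropy, and no other entropy can be characterized.

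\smallskip

Our purpose is to show how completely both conclusions fail for general identities, where a label may occur several times. Two labels suffice. Throughout, entropies are continuous, concave, symmetric, nonnegative and normalized, as explained in \S\ref{prelimSec}.

\smallskip

In \S\ref{addSec} we give three relations which force $\oplus_S$ to be ordinary addition on arguments of very different sizes. Further relations then express functional equations for the successor function $t\oplus_S 1$. In \S\ref{refSec} we describe equations that record the orbit of a matrix semigroup in the curvature of this function.

\smallskip

In \S\ref{ShSec} we prove that it is $\Pi^0_2$-complete to decide whether finitely many relations in two labels characterize the Shannon entropy (Theorem \ref{mainA}). In particular, neither the positive nor the negative instances can be listed by an algorithm. We also show that such characterizations can be less stable than any prescribed computable rate, and that the completeness persists for grouping axioms of Khinchin type.

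\smallskip

In \S\ref{fpSec} we turn to other entropies. Fix a rational $0<\epsilon<1/2$. We show that a computable family of entropies, with an effectively closed parameter set in $[0,1]$ and no member proportional to $p$ on $[0,\epsilon]$, agrees on $[\epsilon,1-\epsilon]$ with the solution set of finitely many relations in two labels (Theorem \ref{mainB}). This applies to families of R\'enyi and Tsallis entropies. For a single entropy, computability on $[\epsilon,1-\epsilon]$ is also necessary. The last section lists some open questions.

\subsection{Finite presentations and undecidability}

The model for Theorem \ref{mainB} is Higman's theorem \cite{Hig} that the finitely generated subgroups of finitely presented groups are the recursively presented ones, along with Hochman's analog for subshifts \cite{Hoc}. The closest undecidability result that we know is due to Taylor \cite{Tay}: one cannot decide whether finitely many identities can be satisfied by continuous operations on $\R$. There several operation symbols are available, while here there is a single commutative, homogeneous, monotone operation. The undecidability of conditional information inequalities \cite{Li} is a different matter, since there the entropy function is fixed and the random variables are unknown.

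\smallskip

We use two known ideas. One is that the regularity of solutions of refinement equations is controlled by products of matrices \cite{DL}; see \cite{KKS} for related decision problems. The other is the encoding of Diophantine equations by such products \cite{SS}. Boundedness of matrix semigroups was shown to be undecidable by Blondel and Tsitsiklis \cite{BT}. Lemma \ref{matrixlem} is a variant of their result, which we prove directly because we need its level in the arithmetical hierarchy.

\section{Preliminary notions}\label{prelimSec}

We use the multiplicative notation of $\R^{\max,*}_{\geq 0}$, in which the Shannon entropy gives ordinary addition. The set $\N$ contains $0$.

\subsection{Entropies and tree relations}

Let $\cE$ be the set of continuous concave functions $S:[0,1]\to\R_{\geq0}$ with $S(p)=S(1-p)$ and $S(1/2)=\log 2$. For $x,y>0$ put
\[ x\oplus y=\max_{0\leq p\leq 1} e^{S(p)}x^py^{1-p}. \]
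The normalization only fixes the temperature, since $x\mapsto x^T$ identifies the operations of $S$ and $TS$ for $T>0$. The operation is continuous, commutative, nondecreasing and homogeneous of degree one, and
\[ \max(x,y)\leq x\oplus y\leq 2\max(x,y),\qquad x\oplus x=2x . \]
If $x\to0$ and $y\to y_0>0$, then $x\oplus y\to\kappa y_0$, where $\kappa=e^{S(0)}$. For $\Sh(p)=-p\log p-(1-p)\log(1-p)$ one has $x\oplus y=x+y$.

A rooted full binary tree with leaves labelled by variables, repetitions allowed, defines a function by applying $\oplus$ at each vertex. Inside a tree, $2^ax$ denotes the complete tree of depth $a$ with all leaves labelled $x$. Its value is $2^ax$ for every $S$.

\begin{defn}
For a set $\bR$ of relations $\bT_1=\bT_2$ between labelled trees, $\Sol(\bR)$ is the set of $S\in\cE$ for which these hold at all positive values of the labels. An entropy $S$ is finitely presented if $\Sol(\bR)=\{S\}$ for some finite $\bR$.
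\end{defn}

We do not include the identity axiom $S(0)=0$ in the definition of $\cE$, so that $\cE$ is compact. Our upper bounds use this compactness. The sets of relations that we construct all imply the identity axiom, so the lower bounds and existence results are unchanged if it is assumed.

\begin{lem}\label{mergelem}
A set of $k$ relations in two labels is equivalent to one relation in $2k$ labels.
\end{lem}

\proof Write $\bT_1=\bT_2$ and $\bT_1'=\bT_2'$ with disjoint sets of labels. They imply $\bT_1\oplus\bT_1'=\bT_2\oplus\bT_2'$. Conversely, letting the second set of labels tend to $0$ gives $\kappa\bT_1=\kappa\bT_2$, and likewise for the other relation. Now iterate.
\endproof

\subsection{The successor function}

Let $\lambda(t)=t\oplus1$ be the successor function of \cite{MT}, \S 9. It satisfies $\lambda(t)=t\lambda(1/t)$. The function $f(u)=\log\lambda(e^u)$ is convex, and Legendre duality gives
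\begin{equation}\label{legendre}
S(p)=\inf_u\,(f(u)-pu).
\end{equation}
Hence $S$ is determined by its {\em deviation}
\[ g(t)=\lambda(t)-1-t,\qquad 0<t\leq1 . \]
We have $|g|\leq 1$ and $g(1)=0$, and $g=0$ exactly when $S=\Sh$.

\smallskip

As a first example, let $\bT(x)=2x\oplus x$ and impose $\bT(\bT(x))=8x$ and $4x\oplus x=4x$. The convex function $\log_2\lambda(2^u)$ then takes the values $1,3/2,2$ at $u=0,1,2$, so it is affine on $[0,2]$. Since $\lambda(t)/t\geq1$ is nonincreasing, we get $\lambda(t)=\max(1,2\sqrt t,t)$. These two relations therefore present the entropy $2\log2\cdot\min(p,1-p)$.

\smallskip

A continuous function $h$ on an interval is {\em $C$-semiconvex} if $h(t)+Ct^2/2$ is convex. This is a local property, preserved by uniform limits. Let $\cV(C)$ be the set of $C$-semiconvex functions on $\R$ that vanish outside $[0,1]$. For such a function, monotonicity of $h'(t)+Ct$ gives $|h'|\leq C$, and so $|h|\leq C$.

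\begin{lem}\label{convlem}
Let $S\in\cE$ have deviation $g$.
\begin{enumerate}
\item For $0<a<1$, the function $g$, extended by zero for $t\geq1$, is $a^{-2}$-semiconvex on $[a,\infty)$.
\item Suppose $g=0$ on $(0,t_0]$, with $t_0\leq1$, and let $h\in\cV(1/10)$ have compact support in $(0,t_0)$. Then $g+h$ is the deviation of some $S'\in\cE$. It equals $S$ on $[\frac{t_0}{1+t_0},\frac{1}{1+t_0}]$ and equals $\Sh$ near $0$ and $1$.
\end{enumerate}
\end{lem}

\proof (1) On $[a,1]$, $\lambda$ is the supremum of the functions $e^{S(p)}t^p$, whose second derivatives are at least $-a^{-2}$. Also $\lambda(t)\geq2\sqrt t$ gives $g(t)\geq-(1-\sqrt t)^2$. So the left derivative of $g$ at $1$ is at most $0$, and the extension is still semiconvex.

(2) Put $\lambda_1=1+t+h$ on $(0,t_0)$. For smooth $h$, the second derivative of $\log\lambda_1(e^u)$ has the sign of
\[ (\lambda_1'+t\lambda_1'')\lambda_1-t(\lambda_1')^2\geq 0.8\,(0.9+t)-1.21\,t>0 . \]
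By mollification, $\log\lambda_1(e^u)$ is convex for general $h$ as well. Replace $f$ by this function for $u<\log t_0$, and make the change required by $f(u)=u+f(-u)$ for $u>-\log t_0$. The result $f_1$ differs from $f$ only on a compact subset of these two open rays, so it is convex. It is asymptotic to $\max(0,u)$ at both ends, hence lies above it, and $f_1(0)=\log2$.

Thus \eqref{legendre}, applied to $f_1$, defines an $S'\in\cE$ whose Legendre transform is $f_1$. For $p$ in the stated interval the infimum is attained at some $|u|\leq-\log t_0$, where $f_1=f$. For $p$ near $0$ or $1$ only large $|u|$ matter, and there $f_1(u)=\log(1+e^u)$.
\endproof

\begin{prop}\label{onelabel}
No finite set of relations in one label characterizes $\Sh$.
\end{prop}

\proof By homogeneity it suffices to test the relations at $x=1$. If $\Sh$ satisfies them, this test uses finitely many values of $g$. Apply Lemma \ref{convlem}(2) with a nonzero $h$ that vanishes at those points.
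\endproof

\subsection{Computability}

A subset of a finite or countable product of compact rational intervals is {\em effectively closed} if its complement is the union of a computably enumerable (c.e.) family of rational open boxes. We use the following standard facts.
\begin{enumerate}
\item[(C1)] Emptiness of such a set is a c.e.\ property of its description. Its image under a computable map into another such product is effectively closed. If it is a single point, that point is computable. See \cite{Wei}.
\item[(C2)] Every c.e.\ subset of $\N^k$ is the projection of the set of zeros in $\N^l$ of an integer polynomial, for some $l\geq k$ (Davis--Putnam--Robinson--Matiyasevich, \cite{Mat}).
\item[(C3)] If $(\cW_e)$ is the standard enumeration of the c.e.\ subsets of $\N$, then the set of $e$ with $\cW_e$ infinite is $\Pi_2^0$-complete \cite{Soa}.
\end{enumerate}

We identify $S\in\cE$ with the family of its values at the rational points of $(0,1)$. Every bounded concave function on these points extends uniquely to a continuous concave function on $[0,1]$. So $\cE$ is an effectively closed subset of $[0,1]^{\Q\cap(0,1)}$.

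\begin{lem}\label{upperlem}
For finite $\bR$, the set $\Sol(\bR)$ is effectively closed, uniformly in $\bR$. Every finitely presented entropy is computable, and the property $\Sol(\bR)=\{\Sh\}$ is $\Pi^0_2$.
\end{lem}

\proof For even $n$, restrict the maximum defining $x\oplus y$ to $p=j/n$ with $0<j<n$. Since $S$ does not decrease as $p$ moves towards $1/2$, this loses a factor of at most $\max(x/y,y/x)^{1/n}$. So $x\oplus y$ is computable from $(S,x,y)$. A relation that fails does so at rational arguments, which proves the first claim. The second follows from (C1).

Finally, $\Sh$ satisfies a relation exactly when each label occurs equally often on its two sides. There is no other solution exactly when, for all rational $p\in(0,1)$ and all $n\geq1$, the set $\{S\in\Sol(\bR): |S(p)-\Sh(p)|\geq1/n\}$ is empty. By (C1) this is a $\Pi^0_2$ condition.
\endproof

\section{Recovering ordinary addition}\label{addSec}

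Consider the seven-leaf relation $x\oplus(x\oplus z)=2x\oplus z$, where $z$ stands for the tree $4x\oplus y$. Since $z\geq4x$, it holds whenever $g=0$ on $(0,1/2]$. By Lemma \ref{convlem} it has an infinite-dimensional family of solutions. Repeating a label thus lets us impose associativity on only part of the range.

\subsection{Three basic relations}

Let $m\geq2$ be a power of two, and put $q=m+1$ and $M=2m^2$. Write $L_x(z)=x\oplus z$. Let $\bB_m$ consist of the relations
\begin{equation}\label{base}
L_x^2(z)=2x\oplus z,\qquad L_x^q(z)=(mx\oplus x)\oplus z,\qquad L_x^M(Mx)=2Mx,
\end{equation}
where $z$ stands for $Mx\oplus y$. Let $\cE_M$ be the set of $S\in\cE$ with $g=0$ on $(0,1/M]$, that is, with $x\oplus z=x+z$ whenever $z\geq Mx$.

\begin{prop}\label{baseprop}
If $g=0$ on $(0,1/m]$, then $S\in\Sol(\bB_m)$. Conversely, $\Sol(\bB_m)\subset\cE_M$.
\end{prop}

\proof The first claim follows from $z\geq Mx\geq mqx$.

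Suppose $S\in\Sol(\bB_m)$. Letting $x\to0$ with $y=1$ in the first relation gives $\kappa^3=\kappa^2$, so $\kappa=1$. Hence $z$ takes every value in $(Mx,\infty)$ as $y$ varies. With $\theta=m\oplus1$, we get $L_{2x}=L_x^2$ and $L_{\theta x}=L_x^q$ on $[Mx,\infty)$. Since $L_x(z)\geq z$, induction gives
\begin{equation}\label{iterates}
L_{2^a\theta^bx}=L_x^{2^aq^b}\quad\text{on } [2^a\theta^bMx,\infty),\qquad a,b\in\N .
\end{equation}

The third relation gives $L_1(M)>M$. By \eqref{iterates}, $L_{2^{-a}}(M)>M$ for all $a$. So $\lambda>1$ everywhere, and $L_x^n(z)$ is strictly increasing in $n$. If $\theta<q$, choose $a,b$ with $\theta^b\leq2^a<q^b$. For large $z$ we would have
\[ L_1^{q^b}(z)=L_{\theta^b}(z)\leq L_{2^a}(z)=L_1^{2^a}(z), \]
a contradiction. The case $\theta>q$ is symmetric, so $\theta=q$.

As $\log q/\log2$ is irrational, the ratios of consecutive elements of $\Sigma=\{2^aq^b\}$ tend to $1$. Fix $x,x'>0$ with $x+x'<1/M$. As $h\to0$, choose $n,n'\in\Sigma$ with $nh\to x$ and $n'h\to x'$. Let $n''$ be the least element of $\Sigma$ with $n''\geq n+n'$, so that $n''h\to x+x'$. For small $h$, \eqref{iterates} gives
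\[ L_{nh}L_{n'h}(1)=L_h^{n+n'}(1)\leq L_h^{n''}(1)=L_{n''h}(1). \]
In the limit, $x\oplus\lambda(x')\leq\lambda(x+x')$. Taking instead the greatest $n''\leq n+n'$ gives the opposite inequality. Therefore
\[ \frac{\lambda(x'+x)-\lambda(x')}{x}=\frac{\lambda(t)-1}{t},\qquad t=\frac{x}{\lambda(x')} . \]
Let $x\to0$. The right derivative of $\lambda$ at $x'$, which exists by semiconvexity, is a constant $c$ independent of $x'$. So $\lambda(t)=1+ct$ on $(0,1/M]$. The third relation now reads $M+Mc=2M$, whence $c=1$.
\endproof

\subsection{Definable conditions}

We call a condition on $S$ {\em definable} if, within $\cE_M$, it is equivalent to finitely many relations in two labels. An {\em expression} is a function of $s\in(0,1)$ built from $s$ and $1$ using $\oplus$ and multiplication by positive rationals.

\begin{lem}\label{exprlem}
The identical vanishing of a rational linear combination of expressions is definable by one relation, which can be computed from the data.
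\end{lem}

\proof On $\cE_M$, the function $nx=L_x^{n-M}(Mx)$ is given by a tree for each integer $n\geq M$. Put $v=x\oplus y$, so that $s=x/v$ ranges over $(0,1)$. We claim that for each expression $E$ there is an integer $D\geq1$ such that $DvE(x/v)$ is given by a tree in $x,y$, the same for all $S\in\cE_M$.

For $s$ and $1$ the trees are $x$ and $v$. One may replace $D$ by $nD$ for any $n\geq M$, so finitely many expressions admit a common $D$. This handles $\oplus$, by homogeneity. For a rational multiple, use $(MbD)\,v\,\frac abE=Ma\cdot DvE$. The claim follows by induction.

Now write the given equation as $\sum E_i=\sum E'_j$. From $a\oplus b\leq2\max(a,b)$ we can compute an integer $K\geq1$ exceeding all $ME_i$ and $ME_j'$, for all $S$. Then
\[ K+\sum E_i=(\cdots((K\oplus E_1)\oplus E_2)\cdots) \]
is an expression, and so is $K+\sum E_j'$. Equate their trees, taken with a common $D$.
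\endproof

A {\em chart} is a map $t(s)=\alpha s+\beta$ from $[0,1]$ to $(0,1]$, with $\alpha\geq0$ and $\beta>0$ rational.

\begin{prop}\label{linprop}
The following conditions, imposed for all $s\in[0,1]$, are definable.
\begin{enumerate}
\item $\sum_ic_i\,g(t_i(s))=c_0$, for charts $t_i$ and rational coefficients. The relations are computable from the data, and there are at most $\lceil M/\min_i t_i(0)\rceil$ of them.
\item $g(t(s))=\nu P(s)$, for a chart $t$ and $P\in\Q[s]$, where $\nu$ stands for $1$ or for the value of $g$ at a given rational point.
\end{enumerate}
\end{prop}

\proof (1) Cut $[0,1]$ into $\lceil M/\min t_i(0)\rceil$ equal parts and reparameterize each by $[0,1]$. Every chart then has $M\alpha\leq\beta$. So $t(s)$ is the expression $\alpha s\oplus\beta$, or $\beta$ if $\alpha=0$, and $g(t(s))=(t(s)\oplus1)-1-t(s)$. Apply Lemma \ref{exprlem}.

(2) We may assume $P\neq0$. By taking finite differences, one finds rational $\beta_i\in[0,1/2]$ such that the $P(s/2+\beta_i)$ form a basis of the polynomials of degree at most $\deg P$. The coefficients of $P(\frac{j+s}{n})-P(\frac jn)$ are $O(1/n)$, uniformly for $0\leq j<n$. For large $n$ this polynomial therefore equals $\sum_ic_{ij}P(s/2+\beta_i)$ with $\sum_i|c_{ij}|\leq1/2$. Impose on $h=g\circ t$ the equations
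\[ h\Big(\frac{j+s}{n}\Big)=\nu P\Big(\frac jn\Big)+\sum_ic_{ij}\,h\Big(\frac s2+\beta_i\Big),\qquad 0\leq j<n, \]
which are of type (1). They hold if $h=\nu P$. Conversely, they imply $\|h-\nu P\|_\infty\leq\frac12\|h-\nu P\|_\infty$.
\endproof

Once a piece of $g$ is prescribed, we can substitute other values of $g$ into it. This gives nonlinear conditions.

\begin{prop}\label{nonlinprop}
Let $\tau,\rho,\delta'>0$ be rational, with $[\tau-\rho,\tau+\rho]\subset(0,1]$. In conjunction with
\begin{equation}\label{reference}
g(t)=\delta'\max(0,t-\tau)^2\qquad\text{for } |t-\tau|\leq\rho,
\end{equation}
each of the following conditions is definable.
\begin{enumerate}
\item $g(t(s))\leq c$ for all $s$, where $t$ is a chart and $c\in[-1,1]$ is rational. The same holds with $\geq$.
\item $g(\beta)\geq0$ and $g(\beta')=c\,g(\beta)^2$, for rational $c$ and rational $\beta,\beta'\in(0,1]$.
\end{enumerate}
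\end{prop}

\proof Condition \eqref{reference} is definable by Proposition \ref{linprop}.

(1) Subdivide as before, so that $t(s)$ is an expression. For an integer $K\geq\max(2M,2/\rho)$, the functions
\[ E=K+\lambda(t(s)),\qquad E'=(K+1+c)+t(s) \]
are expressions. They satisfy $E-E'=g(t(s))-c$, and both $E/E'$ and $E'/E$ lie within $\rho$ of $1$. By \eqref{reference},
\[ (\tau E\oplus E')-\tau E-E'=E'\,g(\tau E/E') \]
vanishes exactly when $E\leq E'$. Apply Lemma \ref{exprlem}. For the opposite inequality, exchange $E$ and $E'$.

(2) Impose $g(\beta)\geq0$ by (1). For a small rational $a>0$, the constant expression
\[ E=(\tau-a(1+\beta))\oplus a\lambda(\beta)=\tau+a\,g(\beta) \]
lies in $[\tau,\tau+\rho]$. So $(E\oplus1)-1-E=\delta'a^2g(\beta)^2$, and Lemma \ref{exprlem} applies again.
\endproof

\section{Refinement equations}\label{refSec}

Let $A_1,\ldots,A_k$ be rational $d\times d$ matrices. Put $r=1/(2k+3)$ and $\phi_j(s)=r(2j+1+s)$ for $0\leq j\leq k$. The intervals $\phi_j([0,1])$ are disjoint and lie in $[r,1-r]$. For a continuous $G:[0,1]\to\R^d$, consider the system
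\begin{equation}\label{refine}
G\circ\phi_j=r^2A_jG\quad(1\leq j\leq k),\qquad G=0\ \text{ outside }\ \bigcup_{j=0}^k\phi_j((0,1)).
\end{equation}
The {\em seed} of $G$ is the function $H=G\circ\phi_0$ on $[0,1]$, extended by zero to $\R$. For a word $w=j_1\cdots j_n$ in $\{1,\ldots,k\}$, possibly empty, write $\phi_w=\phi_{j_1}\circ\cdots\circ\phi_{j_n}$ and $A_w=A_{j_1}\cdots A_{j_n}$. The intervals $I_w=\phi_w\phi_0([0,1])$ are pairwise disjoint.

\begin{lem}\label{reflem}
The following hold.
\begin{enumerate}
\item A solution of \eqref{refine} vanishes outside the $I_w$ and satisfies
\begin{equation}\label{cascade}
G(\phi_w\phi_0(s))=r^{2|w|}A_wH(s),\qquad -1\leq s\leq2 .
\end{equation}
In particular, it is determined by its seed.
\item If $H$ is a function such that all coordinates of all $A_wH$ lie in $\cV(C)$, then $H$ is the seed of a solution with coordinates in $\cV(C/r^2)$.
\end{enumerate}
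\end{lem}

\proof (1) Formula \eqref{cascade} follows by iteration, since $G$ vanishes on $[0,r]$ and $[2r,3r]$. Let $s$ lie in no $I_w$. If there is a longest $w$ with $s=\phi_w(s')$ for some $s'\in[0,1]$, then $G(s')=0$ and so $G(s)=0$. Otherwise $s$ is a limit of points $\phi_w(0)$, at which $G$ vanishes.

(2) Let $G$ be the sum over $w$ of the functions $r^{2|w|}A_wH\circ(\phi_w\phi_0)^{-1}$. They have disjoint compact supports, and their coordinates lie in $\cV(C/r^2)$ and are bounded by $Cr^{2|w|}$. So the partial sums have coordinates in $\cV(C/r^2)$ and converge uniformly. The sum satisfies \eqref{refine} by construction.
\endproof

Given an interval in $(0,1]$ with rational endpoints, cut it into $d$ equal parts, with charts $t_1,\ldots,t_d$. We call $G=(g\circ t_1,\ldots,g\circ t_d)$ the function {\em stored} in the interval. By Proposition \ref{linprop}(1), the condition that it solves \eqref{refine} is definable.

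\section{Relations that force the Shannon entropy}\label{ShSec}

The factor $r^2$ in \eqref{refine} makes the second derivative of $G$ on $I_w$ proportional to $A_wH''$, with a constant independent of $w$. Concavity of the entropy can therefore detect whether an orbit of the matrices is bounded.

For $P\in\Z[n_1,\ldots,n_l]$, let $\cW_P$ be the set of first coordinates of the zeros of $P$ in $\N^l$. Write $|\bn|=\sum n_j$, and let ${\bf u}_j$ be the unit vectors. Let $\mu(\bn)$ be the vector of all monomials of degree at most a given $D\geq1$. Then $\mu(\bn+{\bf u}_j)$ is obtained from $\mu(\bn)$ by a fixed integer matrix, and the coordinates of $2^{-|\bn|}\mu(\bn)$ lie in $[0,D^D]$.

\begin{lem}\label{matrixlem}
From $P$ one can compute rational matrices $A_1,\ldots,A_{l+1}$ and a rational vector $v$ with $v_1=1$, with the following property. If $\cW_P$ is finite, the vectors $A_wv$ are bounded. If $\cW_P$ is infinite, their second coordinates are unbounded above. The dimension depends only on $l$ and on a bound for $\deg P$.
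\end{lem}

\proof Let $Q=1+n_1P^2$ and $D\geq1+2\deg P$. Compute a rational $c>0$ with $c2^{-|\bn|}Q(\bn)\leq1$ on $\N^l$. Put
\[ \sigma(\bn,z)=\big(1,\ z,\ 2^{-|\bn|}\mu(\bn),\ 2^{-|\bn|}z\,\mu(\bn)\big),\qquad v=\sigma(0,0). \]
There are rational matrices such that
\[ A_j\sigma(\bn,z)=\sigma(\bn+{\bf u}_j,z)\quad(j\leq l),\qquad A_{l+1}\sigma(\bn,z)=\sigma(0,z'), \]
where $z'=z+c2^{-|\bn|}(n_1-Q(\bn)z)$. Indeed, each right hand side is a linear function of $\sigma(\bn,z)$.

The number $z'$ is a convex combination of $z$ and $n_1/Q(\bn)$, with weight $c2^{-|\bn|}Q(\bn)>0$ on the latter. Now $n_1/Q(\bn)$ equals $n_1$ if $P(\bn)=0$, and is less than $1$ otherwise. So if $\cW_P$ is finite, $z$ remains bounded, and so does the orbit. On the other hand, if $P(\bn)=0$, then repeatedly counting up to $\bn$ and applying $A_{l+1}$ makes $z$ converge to $n_1$.
\endproof

Let $\bR_P$ consist of $\bB_2$, for which $M=8$, and of relations defining the following conditions:
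\begin{enumerate}
\item[(i)] $g=0$ on $[1/8,1/2]$;
\item[(ii)] the function $G$ stored in $[1/2,1]$ solves \eqref{refine} for the matrices of Lemma \ref{matrixlem};
\item[(iii)] its seed satisfies $H(s)=H_1(s)\,v$.
\end{enumerate}
All of these are homogeneous equations as in Proposition \ref{linprop}(1).

\begin{prop}\label{redprop}
We have $\Sol(\bR_P)=\{\Sh\}$ if and only if $\cW_P$ is infinite.
\end{prop}

\proof Clearly $\Sh$ is a solution. Suppose $\cW_P$ is finite, and let $H_1$ be a small nonzero smooth bump on $[0,1]$. By Lemma \ref{reflem}(2), $H_1v$ is the seed of a solution $G$. If $H_1$ is scaled down enough, the function $h$ that stores $G$ in $[1/2,1]$ and vanishes elsewhere lies in $\cV(1/10)$. Its support is inside $(1/2,1)$. By Lemma \ref{convlem}(2) it is the deviation of an entropy $S\neq\Sh$. By Proposition \ref{baseprop}, $S\in\Sol(\bR_P)$.

Suppose $\cW_P$ is infinite and $S\in\Sol(\bR_P)$. Then $S\in\cE_8$, so (i)--(iii) hold. By Lemma \ref{convlem}(1), $G_2$ is $4$-semiconvex. If $z$ is the second coordinate of $A_wv$, then \eqref{cascade} gives
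\[ zH_1(s)=r^{-2|w|}G_2(\phi_w\phi_0(s)),\qquad -1\leq s\leq2 . \]
Hence $zH_1\in\cV(4)$ and $|zH_1|\leq4$. Since $z$ is unbounded, $H_1=0$. So $G=0$ by Lemma \ref{reflem}(1), and $g=0$.
\endproof

\begin{thm}\label{mainA}
Deciding whether a finite set $\bR$ of tree relations has $\Sh$ as its only solution in $\cE$ is $\Pi^0_2$-complete. There is an absolute constant $k_0$ such that it remains so for sets of at most $k_0$ relations in two labels, and for a single relation in $2k_0$ labels.
\end{thm}

\proof The upper bound is Lemma \ref{upperlem}. By (C2) there is one polynomial $U(e,\bn)$ with $\cW_{U(e,\cdot)}=\cW_e$ for all $e$. By Proposition \ref{redprop}, the computable map $e\mapsto\bR_{U(e,\cdot)}$ reduces the set in (C3) to our problem. The number and dimension of the matrices do not depend on $e$, so the number of relations is bounded. The last claim follows from Lemma \ref{mergelem}.
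\endproof

By Proposition \ref{onelabel}, two labels cannot be replaced by one. As an illustration, (C2) and Proposition \ref{redprop} give a tree relation that characterizes the Shannon entropy if and only if there are infinitely many twin primes.

\subsection{Approximate solutions}

The construction also gives a quantitative lower bound.

\begin{prop}
Let $\psi:\N\to\N$ be computable. There are a finite set $\bR$ of relations in two labels with $\Sol(\bR)=\{\Sh\}$, constants $c,C>0$, and entropies $S_n\in\cE$ for $n\geq1$, such that $\|S_n-\Sh\|_\infty\geq c/n$, while for $S_n$ every relation in $\bR$ satisfies
\[ \sup_{x,y>0}\Big|\frac{\bT_1(x,y)}{\bT_2(x,y)}-1\Big|\leq C\,2^{-\psi(n)} . \]
\end{prop}

\proof We may assume $\psi$ strictly increasing. Choose $P$ whose zeros project onto the graph $n_2=\psi(n_1)$, and let $\bR=\bR_P$. Then $\cW_P=\N$, so $\Sol(\bR)=\{\Sh\}$.

A word of length at most $\psi(n)$ can only reach zeros of $P$ with $n_1\leq n$. For these words, the proof of Lemma \ref{matrixlem} gives $A_wv=O(n)$. Let $H_1$ be $1/n$ times a fixed small smooth bump, and truncate the sum in Lemma \ref{reflem}(2) at $|w|\leq\psi(n)$. Storing the result gives, as before, the deviation $g_n$ of an entropy $S_n$. We have
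\[ \|S_n-\Sh\|_\infty\geq\sup_t|\log\lambda_n(t)-\log(1+t)|\geq\tfrac12\|g_n\|_\infty\geq c/n . \]
All conditions hold exactly, except for $G\circ\phi_j=r^2A_jG$, which holds up to $O(r^{2\psi(n)})$. In Lemma \ref{exprlem} the ratio of the two trees is $(K+\sum E_i)/(K+\sum E_j')$, so it differs from $1$ by $O(r^{2\psi(n)})$.
\endproof

\subsection{Grouping axioms}

Repeated labels can also be read as equal probabilities. This is closer to the classical characterizations of entropy, for which see \cite{Lei}. Put $F(a,b)=(a+b)S(\frac{a}{a+b})$. Regard the labels as positive weights, and let $F_\bT$ be the sum of $F(a,b)$ over the internal vertices of $\bT$, where $a,b$ are the total weights of the two subtrees. Up to the total weight, this is the information $S_\bT$ of the guessing strategy $\bT$ in \cite{MT}, \S 10.2.

A {\em grouping axiom} is an identity $F_{\bT_1}=F_{\bT_2}$, where each label occurs equally often in the two trees. It is linear in $S$, and $\Sh$ satisfies it by the chain rule.

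\begin{thm}
Deciding whether finitely many grouping axioms in two labels have $\Sh$ as their only solution in $\cE$ is $\Pi^0_2$-complete.
\end{thm}

\proof The upper bound is proved as in Lemma \ref{upperlem}. Let $F^{\Sh}$ be the function $F$ of the Shannon entropy, and put $\Phi=F-F^{\Sh}$ and $\chi(z)=\Phi(1,z)$. Note that $\Phi(a,a)=0$. Read $\bB_2$ as three grouping axioms. For $z\geq8$ they give
\[ \chi(z)+\chi(z+1)=2\chi(\tfrac z2),\quad \sum_{j=0}^2\chi(z+j)=3\chi(\tfrac z3)+\chi(2),\quad \sum_{j=0}^7\chi(8+j)=0 . \]
By iteration, for $z\geq8$ and $n=2^a3^b$,
\begin{equation}\label{average}
\frac1n\sum_{j=0}^{n-1}\chi(nz+j)=\chi(z)+\frac b3\,\chi(2).
\end{equation}
The function $F(1,z)$ is concave and nonnegative, hence nondecreasing, while $F^{\Sh}(1,z)$ has derivative $\log(1+1/z)\leq1/z$. So $\chi(z)+\log z$ is nondecreasing, and
\[ \chi(nz)-\frac1z\leq\chi(z)+\frac b3\,\chi(2)\leq\chi(n(z+1))+\frac1z . \]
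With $b=0$, these bounds and the monotonicity show that $\chi$ is bounded at infinity. Then \eqref{average} forces $\chi(2)=0$. Since ratios of consecutive $n$ tend to $1$, the same bounds now place $\limsup\chi$ and $\liminf\chi$ within $1/z$ of $\chi(z)$, for every $z\geq8$. So $\chi$ has a limit at infinity. By \eqref{average} it is constant on $[8,\infty)$, and the third axiom makes it zero there. Thus the axioms imply $\Phi(a,b)=0$ for $b\geq8a$. They hold whenever $\Phi(a,b)=0$ for $b\geq2a$.

Now let ${\bf X},{\bf Y},{\bf Z}$ be trees with total weights $X$, $Y$ and $8(X+Y)$. Given the three axioms, the values of $F_\bT$ on $({\bf X}\oplus{\bf Y})\oplus{\bf Z}$ and ${\bf X}\oplus({\bf Y}\oplus{\bf Z})$ differ by $\Phi(X,Y)$. Graft such pairs, in either order, onto corresponding leaves of two copies of one tree. This expresses any equation $\sum\pm\Phi(X_i,Y_i)=0$, where $X_i,Y_i$ are nonzero linear forms in $x,y$ with coefficients in $\N$. Put $g(t)=-\Phi(t,1)$ and $s=x/(x+y)$. After clearing denominators, we obtain every homogeneous equation of Proposition \ref{linprop}(1) for this new $g$.

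Finally, $S$ is concave exactly when $F(t,1)$ is, and $F^{\Sh}(t,1)$ has second derivative $-1/(t(1+t))$. So $g$ is always $4$-semiconvex on $[1/2,1]$, and every $g\in\cV(1/10)$ with support in $(1/2,1)$ comes from an $S\in\cE$. The proofs of Proposition \ref{redprop} and of the hardness in Theorem \ref{mainA} now apply unchanged.
\endproof

\section{Finitely presented entropies}\label{fpSec}

We now use the nonlinear conditions of Proposition \ref{nonlinprop} to present other entropies. Small probabilities will hold a solution of \eqref{refine}, whose signs check the values of the entropy everywhere else. Fix a rational $0<\epsilon<1/2$.

\begin{thm}\label{mainB}
Let $\Omega\subset[0,1]$ be nonempty and effectively closed, and let $\omega\mapsto S_\omega$ be a computable map $\Omega\to\cE$. Suppose that no $S_\omega$ is proportional to $p$ on $[0,\epsilon]$. Then there are a finite set $\bR$ of relations in two labels and a bijection $\omega\mapsto S'_\omega$ from $\Omega$ onto $\Sol(\bR)$ such that
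\[ S'_\omega=S_\omega\quad\text{on }[\epsilon,1-\epsilon]. \]
Moreover, $\omega$ is computable from $S'_\omega$.
\end{thm}

We first modify the family near the endpoints.

\begin{lem}\label{gluelem}
There are a power of two $m\geq4$ and a computable family $\tilde S_\omega\in\cE$ such that $\tilde S_\omega=S_\omega$ on $[\epsilon,1-\epsilon]$, the deviation $\tilde g_\omega$ vanishes on $(0,2/m]$, and $\eta:=2/(m+2)<\epsilon$.
\end{lem}

\proof We have $2S_\omega(\epsilon/2)-S_\omega(\epsilon)\geq S_\omega(0)\geq0$, with equality throughout only if $S_\omega$ is proportional to $p$ on $[0,\epsilon]$. By compactness, the left side is at least some rational $c>0$ on $\Omega$. Let $\hat S_\omega$ be the continuous symmetric function that equals $S_\omega$ on $[\epsilon,1-\epsilon]$, is affine on $[0,\epsilon]$, and has value $c$ at $0$. Its slope on $[0,\epsilon]$ is at least that of the chord of $S_\omega$ over $[\epsilon/2,\epsilon]$. So it is concave, and $\hat S_\omega\geq c$.

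Choose $m$ so large that $\eta<\epsilon$, $\Sh(\eta)<c$ and $\epsilon\log(m/2)\geq\log2$. Let $\check S$ be the symmetric concave function equal to $\Sh$ on $[0,\eta]$ and to the tangent of $\Sh$ at $\eta$ on $[\eta,1/2]$. This tangent has slope $\log(m/2)$, so $\check S\geq\log2$ on $[\epsilon,1-\epsilon]$.

Put $\tilde S_\omega=\min(\hat S_\omega,\check S)$. It equals $S_\omega$ on $[\epsilon,1-\epsilon]$ and $\Sh$ on $[0,\eta]$. For $t<2/m$, the concave function $\tilde S_\omega(p)+p\log t$ has a critical point at $p=t/(1+t)<\eta$, with value $\log(1+t)$. Hence $\tilde g_\omega(t)=0$.
\endproof

For a deviation $g$, define a function $\gamma$ by
\begin{equation}\label{gammadef}
\gamma\Big(\frac{1+s}{3}\Big)=g\Big(\frac2m+\Big(1-\frac2m\Big)s\Big)\quad(0\leq s\leq1),\qquad\gamma=0\ \text{ outside }[\tfrac13,\tfrac23].
\end{equation}
Let $\gamma_\omega$ be obtained in this way from $\tilde g_\omega$. By Lemma \ref{convlem}(1) with $a=1/m$, we have $\gamma_\omega\in\cV(9m^2)$. By (C1), the set
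\[ \Gamma=\{(s,\omega,\gamma_\omega(s)) : s\in[0,1],\ \omega\in\Omega\}\subset[0,1]^2\times[-1,1] \]
is effectively closed. We describe it by two polynomial families of linear inequalities in
\[ X(s,\omega,\xi)=(1,s,s^2,\omega,\omega^2,\xi). \]

\begin{lem}\label{seplem}
There are linear forms $\ell_\pm(\bn,Y)$ in $Y\in\R^6$, with coefficients in $\Z[n_1,\ldots,n_l]$ and with $n_1$ as the coefficient of $Y_6$, such that a point of $[0,1]^2\times[-1,1]$ lies in $\Gamma$ if and only if
\[ \ell_+(\bn,X)\geq0\geq\ell_-(\bn,X)\qquad\text{for all }\bn\in\N^l . \]
\end{lem}

\proof Put $\ell(\bn,Y)=n_1Y_6+\sum_{i=1}^5(n_{2i}-n_{2i+1})Y_i$. For each sign, the set of $(n_1,\ldots,n_{11})$ such that $\pm\ell(\bn,X)>0$ on $\Gamma$ is c.e., by (C1). By (C2) it is the projection of the zero set of a polynomial $P_\pm$, and we may use the same $l$ for both. Define
\[ \ell_\pm(\bn,Y)=\ell(\bn,Y)\pm|\bn|\,P_\pm(\bn)^2\,Y_1 . \]
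On $\Gamma$ the inequalities hold. This is by definition if $P_\pm(\bn)=0$, and follows from $|\ell(\bn,X)|\leq|\bn|$ otherwise.

Let $(s_0,\omega_0,\xi_0)\notin\Gamma$. At most one point of $\Gamma$ lies over $(s_0,\omega_0)$. Choose the sign so that $\pm(\xi-\xi_0)>0$ at that point, if it exists. By compactness, for large $L$ the function
\[ \pm(\xi-\xi_0)+L\big((s-s_0)^2+(\omega-\omega_0)^2\big) \]
has a positive minimum on $\Gamma$. Subtract half of this minimum, approximate the coefficients of $X_1,\ldots,X_5$ by rationals, and clear denominators. The result is a function $\pm\ell(\bn,X)$ that is positive on $\Gamma$ and negative at the given point. Extending $(n_1,\ldots,n_{11})$ to a zero of $P_\pm$ gives a violated inequality.
\endproof

\proof[Proof of Theorem \ref{mainB}]
Let $D$ bound the degrees of $\ell_\pm$ in $\bn$, and put
\[ \sigma(\bn,Y)=2^{-|\bn|}\big(\ell_+(\bn,Y),\ \ell_-(\bn,Y),\ \mu(\bn)\otimes Y\big). \]
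There are rational matrices $A_1,\ldots,A_l$ with $A_j\sigma(\bn,Y)=\sigma(\bn+{\bf u}_j,Y)$. Six coordinates of $\sigma(0,Y)$ are those of $Y$, and the others vanish.

Let $\zeta$ be the $C^1$ function, symmetric about $1/2$, that equals $0$ for $s\leq0$, $18s^2$ on $[0,\frac16]$, $1-18(s-\frac13)^2$ on $[\frac16,\frac13]$, and $1$ on $[\frac13,\frac23]$. Let $\delta\in(0,1]$ be a rational number, to be chosen below. Let $\bR$ consist of $\bB_m$ and of relations defining the following conditions.
\begin{enumerate}
\item[(a)] $g(t)=\delta\,\zeta(4mt-5)$ on $[\frac1M,\frac3{2m}]$.
\item[(b)] The function $G$ stored in $[\frac3{2m},\frac2m]$ solves \eqref{refine}, and its seed has the form $H(s)=\sigma(0,Y(s))$.
\item[(c)] The number $\omega:=Y_4(1/2)/\delta$ lies in $[0,1]$, and
\[ (Y_1,\ldots,Y_5)(s)=\delta\,\zeta(s)\,(1,s,s^2,\omega,\omega^2). \]
\item[(d)] $Y_6=\delta\gamma$, where $\gamma$ is obtained from $g$ by \eqref{gammadef}.
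\item[(e)] $G_1\geq0\geq G_2$.
\end{enumerate}

We check that this list is definable. Conditions (a), (b), (d) are covered by Proposition \ref{linprop}. Condition (a) includes \eqref{reference} with $\tau=5/(4m)$, so Proposition \ref{nonlinprop} gives (e), as well as $0\leq Y_4(\frac12)\leq\delta$ and $Y_5(\frac12)=Y_4(\frac12)^2/\delta$. The rest of (c) says that $Y_1,Y_2,Y_3$ are given piecewise polynomials and that $Y_i=Y_i(\frac12)\zeta$ for $i=4,5$. This is covered by Proposition \ref{linprop}(2).

\smallskip

Suppose $S\in\cE_M$ satisfies (a)--(d). Since $\zeta=1$ on the support of $\gamma$, we have $Y(s)=\delta\zeta(s)X(s,\omega,\gamma(s))$. Let $\bn$ count the letters of a word $w$. By \eqref{cascade}, the first two coordinates of $G(\phi_w\phi_0(s))$ are
\[ (r^2/2)^{|w|}\,\delta\,\zeta(s)\ \ell_\pm\big(\bn,X(s,\omega,\gamma(s))\big), \]
and $G$ vanishes outside the $I_w$. As $\zeta>0$ on $(0,1)$, Lemma \ref{seplem} shows that (e) holds exactly when $(s,\omega,\gamma(s))\in\Gamma$ for all $0<s<1$. That is,
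\begin{equation}\label{echeck}
\text{(e) holds}\iff\omega\in\Omega\ \text{ and }\ \gamma=\gamma_\omega .
\end{equation}
Every solution of $\bR$ lies in $\cE_M$ by Proposition \ref{baseprop}, so it has a parameter $\omega\in\Omega$. This parameter determines $\gamma$, hence the seed, hence $G$, and hence all of $g$. It is a rational multiple of the value of $g$ at a fixed rational point, so it is computable from the solution.

\smallskip

It remains to realize each $\omega\in\Omega$. Define $H(s)=\sigma(0,\delta\zeta(s)X(s,\omega,\gamma_\omega(s)))$. Each coordinate of $A_wH$ is $\delta$ times a linear combination of $\zeta$, $s\zeta$, $s^2\zeta$ and $\gamma_\omega$. Because of the factor $2^{-|\bn|}$, the coefficients are bounded independently of $w$ and $\omega$. The first three functions have Lipschitz derivatives, and the coefficient of the semiconvex function $\gamma_\omega$ is nonnegative. So all these coordinates lie in $\cV(C\delta)$, with $C$ independent of $w,\omega,\delta$.

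By Lemma \ref{reflem}(2), $H$ is the seed of a solution $G$. Let $h$ equal $\delta\zeta(4mt-5)$ for $t\leq\frac3{2m}$, store $G$ in $[\frac3{2m},\frac2m]$, and vanish beyond. Then $h$ has compact support in $(1/m,2/m)$ and lies in $\cV(C'\delta)$, with $C'$ independent of $\omega$ and $\delta$. We choose $\delta$ so that $C'\delta\leq1/10$.

By Lemma \ref{convlem}(2), $\tilde g_\omega+h$ is the deviation of an entropy $S'_\omega$. It equals $\tilde S_\omega$ on $[\eta,1-\eta]$, and hence equals $S_\omega$ on $[\epsilon,1-\epsilon]$. It satisfies $\bB_m$ by Proposition \ref{baseprop}, conditions (a)--(d) by construction, and (e) by \eqref{echeck}.
\endproof

\begin{cor}\label{higman}
Let $S\in\cE$ not be proportional to $p$ on $[0,\epsilon]$. Then $S$ agrees on $[\epsilon,1-\epsilon]$ with a finitely presented entropy if and only if its restriction to that interval is computable. In that case two labels suffice.
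\end{cor}

\proof Necessity is Lemma \ref{upperlem}. If the restriction is computable, so is the entropy $\hat S$ in the proof of Lemma \ref{gluelem}, and $\hat S(0)>0$. Apply Theorem \ref{mainB} to it, with $\Omega$ a point.
\endproof

For example, take rational $0<\alpha_0\leq\alpha_1<1$. By Theorem \ref{mainB} there is a finite set of relations whose solutions, restricted to $[\epsilon,1-\epsilon]$, are exactly the R\'enyi entropies of orders $\alpha\in[\alpha_0,\alpha_1]$. The same holds for the normalized Tsallis entropies, for which one may also take $1<\alpha_0\leq\alpha_1$. At the other extreme we have the following.

\begin{cor}
There is a finite set of relations in two labels that has solutions in $\cE$, none of them computable.
\end{cor}

\proof Take two computably inseparable c.e.\ sets \cite{Soa}. The sets separating them form a nonempty effectively closed subset $\Omega$ of the Cantor set with no computable point. Apply Theorem \ref{mainB} with $S_\omega=\Sh$ for all $\omega$.
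\endproof

\subsection{The role of the endpoints}

Both restrictions in Corollary \ref{higman} are needed.

\begin{prop}
The following hold.
\begin{enumerate}
\item Some computable $S\in\cE$, equal to $\Sh$ near $0$ and $1$, is not finitely presented.
\item The computable entropy $\log2\cdot\min(1,\pi p,\pi(1-p))$ agrees with no finitely presented entropy on $[1/4,3/4]$.
\end{enumerate}
\end{prop}

\proof (1) Fix a nonzero piecewise polynomial $h\in\cV(1/10)$, with rational coefficients and breakpoints and with compact support in $(0,1)$. For $\omega\in[0,1]$, consider the entropy with deviation $\omega h$. Its operation is semialgebraic over $\Q$ in $(\omega,x,y)$. By the Tarski--Seidenberg theorem, the set of $\omega$ satisfying a given finite $\bR$ is semialgebraic over $\Q$. If it contains $1/\pi$, it therefore contains an interval. So the entropy with $\omega=1/\pi$, which is computable by \eqref{legendre}, is not finitely presented.

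(2) By concavity and nonnegativity, no other member of $\cE$ has the same restriction to $[1/4,3/4]$. In the coordinates $u=\log_2x$, $v=\log_2y$, the operation is
\[ \max\big(u,\ v,\ 1+\omega u+(1-\omega)v,\ 1+(1-\omega)u+\omega v\big) \]
with $\omega=1/\pi$. Let $\omega$ vary in $(0,1/2)$ and argue as in (1).
\endproof

\section{Further perspectives and directions}

\subsection{A single relation in two labels}

Theorem \ref{mainA} uses either several relations in two labels or one relation in several labels. We do not know whether the problem is decidable for one relation in two labels.

\subsection{Analytic entropies}

The non-Shannon entropies built from refinement equations agree with $\Sh$ on an interval, so they are not analytic. We do not know whether Theorem \ref{mainA} has a counterpart for entropies analytic on $(0,1)$. We also leave open whether any R\'enyi entropy of order $0<\alpha<1$ is finitely presented without a change near the endpoints.

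\begin{thebibliography}{99}

\bibitem{BT} V.~D.~Blondel, J.~N.~Tsitsiklis, {\em The boundedness of all products of a pair of matrices is undecidable}, Systems Control Lett. 41 (2000), 135--140.

\bibitem{Co} A.~Connes, {\em The Witt construction in characteristic one and quantization}, Contemp. Math. 546 (2011), 83--113.

\bibitem{CC} A.~Connes, C.~Consani, {\em Characteristic $1$, entropy and the absolute point}, in ``Noncommutative Geometry, Arithmetic, and Related Topics'', Johns Hopkins Univ. Press, 2011.

\bibitem{DL} I.~Daubechies, J.~C.~Lagarias, {\em Two-scale difference equations II. Local regularity, infinite products of matrices and fractals}, SIAM J. Math. Anal. 23 (1992), 1031--1079.

\bibitem{Hig} G.~Higman, {\em Subgroups of finitely presented groups}, Proc. Roy. Soc. London Ser. A 262 (1961), 455--475.

\bibitem{Hoc} M.~Hochman, {\em On the dynamics and recursive properties of multidimensional symbolic systems}, Invent. Math. 176 (2009), 131--167.

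\bibitem{HL} J.~Huang, E.~Lehtonen, {\em The associative-commutative spectrum of a binary operation}, arXiv:2202.11826.

\bibitem{KKS} J.~Kari, A.~Kazda, P.~Steinby, {\em On continuous weighted finite automata}, arXiv:0908.3784.

\bibitem{Lei} T.~Leinster, {\em Entropy and Diversity: The Axiomatic Approach}, Cambridge Univ. Press, 2021.

\bibitem{Li} C.~T.~Li, {\em Undecidability of network coding, conditional information inequalities, and conditional independence implication}, arXiv:2205.11461.

\bibitem{MB} M.~Marcolli, R.~C.~Berwick, {\em Encoding syntactic objects and Merge operations in function spaces}, Math. Neuro. and Appl. 6 (2026), article 3.

\bibitem{MT} M.~Marcolli, R.~Thorngren, {\em Thermodynamic semirings}, arXiv:1108.2874.

\bibitem{Mat} Yu.~Matiyasevich, {\em Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{SS} A.~Salomaa, M.~Soittola, {\em Automata-Theoretic Aspects of Formal Power Series}, Springer, 1978.

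\bibitem{Soa} R.~I.~Soare, {\em Recursively Enumerable Sets and Degrees}, Springer, 1987.

\bibitem{Tay} W.~Taylor, {\em Equations on real intervals}, Algebra Universalis 55 (2006), 409--456.

\bibitem{Wei} K.~Weihrauch, {\em Computable Analysis}, Springer, 2000.

\end{thebibliography}

\end{document}
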